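# Flower-shaped asymptotic minimizers of magnetic Dirichlet eigenvalues among simply connected domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the infimum of the $n$-th Dirichlet eigenvalue of the Laplacian with constant magnetic field $B$ over bounded, simply connected planar domains of area one. As $n\to\infty$, uniformly for fluxes $\phi=B/2\pi$ in $[n-1,n)$, this infimum equals $3B+2B(n-\phi)n^2e^{1-n}(1+o(1))$. Explicit flowers with $n$ petals attain the expansion. Conversely, all domains of the class that attain it have, in a mean square sense, trochoidal petals, whose limit profile develops cusps as $n-\phi\to0$. For large $n$, this explains a pattern found numerically by Baur and shows that the threshold $\phi\ge n$ in his conjecture on the optimality of the disk cannot be lowered.

## 1. Introduction

For a bounded open set $\Omega\subset\mathbb R^2$ and a field strength $B>0$, let $\lambda_1(\Omega,B)\le\lambda_2(\Omega,B)\le\dots$ be the eigenvalues of

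$$(-i\nabla+A)^2u=\lambda u\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad A(x)=\tfrac B2(-x_2,x_1),$$

understood in the form sense. The flux through $\Omega$ is $\phi=B|\Omega|/2\pi$, and $D$ denotes a disk of area one. We are interested in how small $\lambda_n(\Omega,B)$ can be when $|\Omega|=1$.

For $n=1$ the disk is optimal, by a theorem of Erdős [7]. Baur [4] computed simply connected candidates for $n\le7$ and conjectured that the disk is optimal whenever $\phi\ge n$. In support of this, Lotoreichik and Morin [12] proved that for fixed $n$, simply connected domains that do at least as well as $D$ converge to a disk as $B\to\infty$.

Below the threshold, the computations in [4] show a second pattern, common to $n=3,\dots,7$. The optimal shape is a disk at some flux smaller than $n$. It then grows $n$ petals, and the dents between them sharpen into cusps as $\phi\uparrow n$, where the algorithm breaks down.

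We know of no rigorous result on this pattern. For general domains, the inequality of Erdős, Loss and Vougalter [8] gives $\lambda_n\ge Bn/\phi$, which is about $B$ in this range. The bound $\lambda_n\ge3B$ for $\phi<n$ was proved by Frank, Loss and Weidl [9] for tiling domains and by Baur [5] for the disk. Exponentially small distances to the lowest Landau level on a fixed domain were studied by Helffer and Persson Sundqvist [10] and by Barbaroux, Le Treust, Raymond and Stockmeyer [3]. Baur and Weidl [6] treated all Landau levels on the disk.

In the present paper we solve the problem just below the threshold, asymptotically for large $n$, in the class $\mathcal S$ of bounded, simply connected domains of area one. No regularity or symmetry is assumed. With

$$\lambda_n^{\rm sc}(B)=\inf_{\Omega\in\mathcal S}\lambda_n(\Omega,B),$$

we prove that, uniformly for $n-1\le\phi<n$,

$$\lambda_n^{\rm sc}(B)=3B+2B\,(n-\phi)\,n^2e^{1-n}\big(1+O(n^{-1/7})\big).$$

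Writing $\theta=n-\phi$, the optimal gap above $3B$ is $\theta e^{1-\theta}+o(1)$ times the gap of the disk. So the disk is asymptotically optimal at flux $n-1$, and it is beaten by an arbitrarily large factor near flux $n$. We also determine the asymptotic shape of all almost minimizers in $\mathcal S$. For fixed $j\ge2$, the same picture repeats in the interval $n-j\le\phi\le n-j+1-\phi^{-1/2}$. All these results are asymptotic in $n$, and the lower bounds concern simply connected domains only.

The constant comes from a competition between two effects. Let $\sigma$ be the suitably normalized amount by which the maximum of the torsion function falls short of its value for the disk. This loss multiplies the gap by $e^\sigma$. On the other hand, boundary wrinkles can couple the eigenfunction to a state running along the edge. This multiplies the gap by at best $\theta/(\theta+\sigma)$. The product is smallest at $\sigma=1-\theta$.

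Section 2 collects variational principles and estimates in conformal coordinates. Section 3 proves the lower bound in terms of $\sigma$ and constructs the matching flowers. Section 4 states and proves the main theorems.

## 2. Preliminary propositions

Throughout, an integer $j\ge1$ is fixed. Given the flux $\phi$, we put

$$m=\lfloor\phi\rfloor,\quad n=m+j,\quad \theta=m+1-\phi\in(0,1],\quad p=m+2-j,\quad \gamma=\frac{\phi^{j+1}e^{-\phi}}{(j-1)!}.\tag{2.1}$$

Constants $C,c>0$ depend only on $j$, and $\phi$ is assumed large in terms of $j$. The symbol $\varepsilon$ stands for $C\phi^{-1/6}(\log\phi)^C$, where $C$ may change from one occurrence to the next.

The numbers

$$\mu_k=\frac{\lambda_k-B}{2B},\qquad \delta=\mu_n-1=\frac{\lambda_n-3B}{2B}$$

are unchanged when $\Omega$ is dilated at fixed flux. We therefore take $B=2$ and $|\Omega|=\pi\phi$. In Sections 2 and 3 the domain is *analytic*, meaning that it is the image of the unit disk $\mathbb D$ under a map that is univalent near $\overline{\mathbb D}$.

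**Factorization.** We use the torsion gauge, as in [3, 10, 12]. Let $-\Delta\Psi=4$ in $\Omega$ and $\Psi=0$ on $\partial\Omega$. Let $\nu$ be Lebesgue measure divided by $\pi$, and set

$$\langle f,h\rangle=\int_\Omega f\bar h\,e^\Psi d\nu,\qquad a=\bar\partial,\qquad a^*=-e^{-\Psi}\partial\, e^{\Psi}.$$

Here $a$ and $a^*$ act on $C^\infty(\overline\Omega)$ without boundary conditions, and $aa^*-a^*a=1$. The kernel $\mathcal K$ of $a^*$ consists of the functions $e^{-\Psi}\bar h$ with $h\in C^\infty(\overline\Omega)$ holomorphic.

The potential $A_\Psi=\frac12(\partial_2\Psi,-\partial_1\Psi)$ is gauge equivalent to $A$, and

$$\int_\Omega\big|(-i\nabla+A_\Psi)(e^{\Psi/2}\bar v)\big|^2d\nu=2\|v\|^2+4\|av\|^2,\qquad v\in H^1_0(\Omega).$$

Hence the $\mu_k>0$ are the Dirichlet eigenvalues of $a^*a$. Let $v_k$ be corresponding orthonormal eigenfunctions.

We parametrize $\partial\Omega$ counterclockwise by $t\in\mathbb R/2\pi\mathbb Z$, where $\phi\,dt=\frac12|\nabla\Psi|\,|dz|$. By Hopf's lemma this is a real-analytic diffeomorphism. Boundary values are expanded as $f=\sum_kf_ke^{ikt}$, and $P$ denotes harmonic extension.

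The first proposition is a one-dimensional form of the Morrey–Kohn–Hörmander identity [11], with the boundary term retained.

**Proposition 2.1.** *For $f,h\in C^\infty(\overline\Omega)$,*

$$\langle a^*f,a^*h\rangle-\langle f,h\rangle=\langle af,ah\rangle+Q(f,h),\tag{2.2}$$

*where*

$$Q(f,h)=\frac1{2\pi i}\oint_{\partial\Omega}\bar h\,(df+f\,\partial\Psi\,dz)=\sum_k(k-\phi)f_k\bar h_k.$$

*Proof.* Stokes' theorem gives

$$\langle a^*f,a^*h\rangle=\langle aa^*f,h\rangle-\frac1{2\pi i}\oint(a^*f)\bar h\,dz,\qquad \langle af,ah\rangle=\langle a^*af,h\rangle-\frac1{2\pi i}\oint(af)\bar h\,d\bar z.$$

Subtract these, and note that $\partial\Psi\,dz=-i\phi\,dt$ along $\partial\Omega$. ∎

We write $Q(f)=Q(f,f)$. If $f$ is unimodular on $\partial\Omega$ with winding number $k$, then $Q(f)=k-\phi$.

**Proposition 2.2.** *Let $\mathcal L\supset\mathcal K$ be a subspace of $C^\infty(\overline\Omega)$ with $\dim a^*\mathcal L=n$. If $\|a^*f\|^2\le\mu\|f\|^2$ on $\mathcal L$, then $\mu_n\le\mu$.*

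*Proof.* Choose $f\in\mathcal L$ with $0\ne a^*f\perp v_1,\dots,v_{n-1}$. Solve $a^*av=a^*f$ with $v=0$ on $\partial\Omega$. Then $av-f\in\mathcal K$, so $0\neq av\in\mathcal L$. Expanding $v$ in eigenfunctions gives $\|a^*av\|^2\ge\mu_n\|av\|^2$. ∎

For lower bounds we impose a boundary condition of Atiyah–Patodi–Singer type [2]. Put

$$E(f)=\|a^*af\|^2+\|af\|^2+Q(f).$$

**Proposition 2.3.** *We have $\delta>0$. There is a $j$-dimensional space $V\subset C^\infty(\overline\Omega)$ whose elements satisfy $a^*f=0$ on $\partial\Omega$, $f_k=0$ for $k\le m$, and*

$$\|a^*f\|^2\le\mu_n\|f\|^2,\qquad \frac{\theta}{2\phi}\int_\Omega|f|^2d\nu\le E(f)\le\mu_n\delta\|f\|^2.\tag{2.3}$$

*In particular,*

$$\mu_n\delta\ge\frac{\theta}{2\phi}\,e^{-\max\Psi}.\tag{2.4}$$

*Proof.* We first show that for each smooth $w$ there is $y\in\mathcal K$ with $(w+y)_k=0$ for all $k\le0$. Glue $\overline\Omega$ to $\hat{\mathbb C}\setminus\mathbb D$ by the analytic boundary map $e^{it}$. By uniformization the result is the Riemann sphere, and the seam is an analytic Jordan curve. The Cauchy integral of $\bar w$ over the seam gives a decomposition $\bar w=G-h$. Here $h$ is holomorphic in $\Omega$, $G$ is holomorphic outside $\mathbb D$, and both are smooth up to the seam. After subtracting a constant from both, $G(\infty)=0$. Then $w+\bar h=\bar G$ has only positive frequencies in $t$, and we take $y=e^{-\Psi}\bar h$.

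The functions $w_i=av_i/\sqrt{\mu_i}$ are orthonormal and orthogonal to $\mathcal K$. They satisfy $a^*w_i=\sqrt{\mu_i}\,v_i$ and $aa^*w_i=\mu_iw_i$. Choose $y_i$ for $w_i$ as above. In the span of $w_1+y_1,\dots,w_n+y_n$, the conditions $f_1=\dots=f_m=0$ hold on some subspace $V$ of dimension $j$.

Write $f\in V$ as $\sum_{i\le n} c_iw_i+y$ with $y\in\mathcal K$. The assertions on $a^*f$ are immediate. By (2.2) and $a^*a=aa^*-1$,

$$\|af\|^2+Q(f)=\sum(\mu_i-1)|c_i|^2-\|y\|^2,\qquad \|a^*af\|^2=\sum(\mu_i-1)^2|c_i|^2+\|y\|^2.$$

Therefore $E(f)=\sum\mu_i(\mu_i-1)|c_i|^2$.

Next, Green's formula gives

$$\int_\Omega|Pf|^2d\nu\le\int_\Omega P|f|^2\,d\nu=\phi\sum|f_k|^2\le\frac\phi\theta Q(f).$$

Let $f^0=f-Pf\in H^1_0(\Omega)$. By the Faber–Krahn inequality, the lowest Dirichlet eigenvalue of $-\Delta$ exceeds $4/\phi$. Also, $\bar\partial f^0\perp\bar\partial Pf$ in $L^2(d\nu)$, and $\Psi\ge0$. Hence

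$$\int_\Omega|f^0|^2d\nu\le\phi\int_\Omega|\bar\partial f^0|^2d\nu\le\phi\|af\|^2.$$

This proves the lower bound on $E$ in (2.3). In particular $E(f)>0$ for $f\ne0$, which forces $\mu_n>1$. The upper bound on $E$ follows. ∎

**Conformal coordinates.** After a translation, let the origin be a critical point of $\Psi$. Write the Riemann map $g:\mathbb D\to\Omega$ as

$$g(\zeta)=\zeta\,(R+\xi(\zeta)),\qquad R>0,\quad \xi=\sum_{l\ge1}\xi_l\zeta^l,\quad \zeta=re^{i\omega},$$

and put

$$\sigma=\sum l|\xi_l|^2,\qquad\sigma_0=\sum|\xi_l|^2.$$

Functions on $\Omega$ are also regarded as functions of $\zeta$. Then $\|af\|^2=\int_{\mathbb D}|\bar\partial f|^2e^\Psi d\nu$.

The area formula reads $\phi=R^2+\sigma+\sigma_0$. The torsion function is

$$\Psi=P|g|^2-|g|^2=(1-r^2)|R+\xi|^2+\Gamma,\qquad \Gamma(\zeta)=P\big[|\xi-\xi(\zeta)|^2\big](\zeta).\tag{2.5}$$

In particular $\Psi(0)=\phi-\sigma$. We have $0\le\Gamma\le\sigma$. At the origin this says $\sigma_0\le\sigma$, and the general case follows from the Möbius invariance of $\sigma=\int_{\mathbb D}|\xi'|^2d\nu$. On the unit circle,

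$$\phi\,t'(\omega)=-\tfrac12\partial_r\Psi=|R+\xi|^2+\tfrac12|\partial_r\Gamma|.\tag{2.6}$$

Fix a smooth nondecreasing function $\rho_0$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Set

$$\rho=\rho_0(\phi r^2),\qquad \chi_k=e^{-\Psi}\,\overline{\rho\,\zeta^{-k}/g'}.$$

**Proposition 2.4.** *Suppose $\sigma\le(j+3)\log\phi$. Then:*

1. *$\Psi\ge(1-\varepsilon)\phi(1-r^2)$ in $\mathbb D$, and $t'\ge1-\varepsilon$.*
2. *$|\xi_1|\le\sigma/R$. For $r\le\frac12$, we have $|\Psi-(\phi-\sigma)+\phi r^2|\le\varepsilon\phi r^2$ and $\big||g'|^2-\phi\big|\le\varepsilon\phi$.*
3. *For $r\ge\frac14$, we have $\Psi\le\phi-\sigma-\phi/20$.*
4. *For $0\le k\le j+1$, we have $\|\chi_k\|^2\le(1+\varepsilon)/\phi$ and $\|a^*\chi_k\|^2\le C\phi^{k-1}e^{\sigma-\phi}$.*

*Proof.* 1. By Cauchy–Schwarz, $|\xi|^2\le\sigma\log\frac1{1-r^2}$. So (2.5) gives the bound on $\Psi$ where $1-r^2\ge1/\phi$. In the remaining annulus, the minimum principle for the superharmonic function $\Psi$ gives $\Psi\ge(1-\varepsilon)\phi\log r^{-2}\ge(1-\varepsilon)\phi(1-r^2)$. The bound on $t'$ follows from (2.6).

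2. For $l\ge1$, the $l$-th Fourier coefficient of $|g|^2$ on the circle is $R\xi_l+\sum_i\xi_{i+l}\bar\xi_i$. It is bounded by $R\sqrt\sigma+\sigma$, and it vanishes for $l=1$ because $\nabla\Psi(0)=0$. This bounds $\xi_1$ and shows $\big|P|g|^2-(\phi-\sigma)\big|\le\varepsilon\phi r^2$ for $r\le\frac12$. In the same region $|\xi|+|g'-R|\le C\sqrt\sigma$, and the claims follow.

3. Since $(1-r^2)|\xi|^2\le\sigma$, formula (2.5) gives $\Psi\le(R\sqrt{1-r^2}+\sqrt\sigma)^2+\sigma$.

4. We have

$$\|\chi_k\|^2=\int_{\mathbb D}\rho^2r^{-2k}e^{-\Psi}d\nu,\qquad\|a^*\chi_k\|^2=\int_{\mathbb D}|\partial\rho|^2r^{-2k}|g'|^{-2}e^{-\Psi}d\nu.$$

Apply part 1 to the first integral and part 2 to the second. ∎

## 3. Analytical methods

### 3.1. A lower bound for general domains

**Proposition 3.1.** *If $\sigma\le(j+3)\log\phi$ and $\delta\le3\gamma$, then*

$$\delta\ge\frac{\theta e^\sigma}{\theta+\sigma+\varepsilon}\,\gamma.$$

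*Proof.* On the circle, $\|\cdot\|_q$ and the Fourier coefficients $\hat f(l)$ refer to the variable $\omega$ and the measure $d\omega/2\pi$. The coefficients $f_k$ still refer to $t$. Since $t'\ge1-\varepsilon$, every boundary function $h$ satisfies

$$\|h\|_2^2\le(1+\varepsilon)\sum|h_k|^2.\tag{3.1}$$

For $f\in V$, let $F=\sum_{k\ge0}F_k\zeta^k$ be the Cauchy integral of $f$ over the circle $r=\frac12$. As $\dim V=j$, we can choose $f\in V$ with

$$F_0=\dots=F_{j-2}=0,\qquad E(f)=\theta.$$

Put $X=\|a^*af\|$, $Y=\|af\|$, $Z=(\sum|f_k|^2)^{1/2}$ and $N=e^{(\sigma-\phi)/2}\|f\|$. Then

$$X^2+Y^2+\theta Z^2+\sum_{k>m}(k-m-1)|f_k|^2=\theta.\tag{3.2}$$

By (2.3), $\int_\Omega|f|^2d\nu\le2\phi$ and

$$N^2\ge\frac{\theta e^{\sigma-\phi}}{\mu_n\delta}.\tag{3.3}$$

We must bound $N$ from above.

**Step 1: reduction to three Taylor coefficients.** On $\{r<\frac12\}$ we have $\Psi\ge\phi/2$. The Cauchy–Pompeiu formula and Young's inequality give

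$$\int_{r<1/2}|f-F|^2d\nu\le4\int_{r<1/2}|\bar\partial f|^2d\nu\le4e^{-\phi/2}.\tag{3.4}$$

Since $|g'|^2\ge\phi/2$ there, $\int_{r<1/2}|F|^2d\nu\le C$. Hence $|F-\sum_{k\le j+1}F_k\zeta^k|\le Cr^{j+2}$ for $r\le\frac14$.

Now $N$ is the norm of $f$ in $L^2(\mathbb D,\,e^{\Psi-\phi+\sigma}|g'|^2d\nu)$. By Proposition 2.4, the region $r\ge\frac14$ contributes at most $2\phi e^{-\phi/20}$ to $N^2$. For $r\le\frac14$ the weight is at most $(1+\varepsilon)\phi e^{-(1-\varepsilon)\phi r^2}$. Consequently

$$N\le(1+\varepsilon)\sum_{k=j-1}^{j+1}\sqrt{k!}\,\phi^{-k/2}|F_k|+C\phi^{-(j+2)/2}.\tag{3.5}$$

**Step 2: a bound on the coefficients.** Let $0\le k\le j+1$. Since $f=aa^*f-a^*af$ and $a^*f$ vanishes on $\partial\Omega$,

$$\langle f,\chi_k\rangle=\langle a^*f,a^*\chi_k\rangle-\langle a^*af,\chi_k\rangle.$$

By (2.3), Proposition 2.4(4) and $\mu_n\le2$,

$$|\langle f,\chi_k\rangle|\le(1+\varepsilon)\phi^{-1/2}X+C\phi^{(k-1)/2}N.$$

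We now compute $\langle f,\chi_k\rangle=\int_{\mathbb D}f\rho\,\zeta^{-k}\overline{g'}\,d\nu$ in a second way. The function

$$S=\bar g-R/\zeta=\overline{\zeta\xi}-R(1-r^2)/\zeta$$

satisfies $\bar\partial S=\overline{g'}$ away from the origin. Stokes' theorem gives

$$\langle f,\chi_k\rangle=\sum_{l\ge1}\hat f(l+k)\bar\xi_l-\int_{\mathbb D}\rho\,\zeta^{-k}S\,\bar\partial f\,d\nu+\int_{\mathbb D}f\zeta^{-k}(R-\zeta\bar g)\,\phi\rho_0'(\phi r^2)\,d\nu.$$

The mean of $|\xi|^2$ over any circle about $0$ is at most $\sigma_0$. So by Cauchy–Schwarz and Proposition 2.4(1), the first integral is bounded by

$$\big((1+\varepsilon)\sqrt{\sigma_0/\phi}+C/\phi\big)Y.$$

In the second integral, $\phi\rho_0'(\phi r^2)\,d\nu$ is a rotation invariant probability measure supported in $1\le\phi r^2\le2$. By (3.4), the term with $R$ equals $RF_k+O(e^{-\phi/5})$. On the support $|\zeta\bar g|\le C\phi^{-1/2}$, so by Proposition 2.4(2) the other term is at most $C\phi^{(k-1)/2}N$. Altogether,

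$$\phi|F_k|\le(1+\varepsilon)\Big(X+\sqrt{\sigma_0}\,Y+\sqrt\phi\,\Big|\sum_{l\ge1}\hat f(l+k)\bar\xi_l\Big|\Big)+C\phi^{k/2}N+\varepsilon.\tag{3.6}$$

**Step 3: low frequencies are negligible.** Put $L=\phi-\phi^{5/6}$. We claim that

$$|\hat f(l)|\le C\phi^{-2/3}(\log\phi)^{3/2}\qquad\text{for }0\le l\le L+j+1.\tag{3.7}$$

By (2.6), $t=\omega+t_1+t_2$ with periodic functions $t_1,t_2$ such that

$$t_1'=\frac{2R}\phi\operatorname{Re}\xi,\qquad\|t_2'\|_1\le\frac{4\sigma}\phi.$$

Indeed, $|\xi|^2+\frac12|\partial_r\Gamma|$ is nonnegative and has mean $\phi-R^2\le2\sigma$.

For $k>m$, let

$$I_{kl}=\frac1{2\pi}\int_0^{2\pi}e^{i(kt-l\omega)}d\omega,\qquad G=e^{ik(t_1+t_2)},\qquad h=\frac\pi{k-l}.$$

Then $kh\le C\phi^{1/6}$. Shifting the variable of integration by $\pm h$ gives

$$4|I_{kl}|\le\|G(\cdot+h)+G(\cdot-h)-2G\|_1.$$

Write $x_\pm=k(t_1(\cdot\pm h)-t_1)$ and $y_\pm=k(t_2(\cdot\pm h)-t_2)$. The second difference of $G$ is pointwise at most

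$$|y_+|+|y_-|+\tfrac12(x_+^2+x_-^2)+|x_++x_-|.$$

We have $\|y_\pm\|_1\le4kh\sigma/\phi$ and $\|x_\pm\|_2^2\le C(kh)^2\sigma/\phi$. Using $\sin^4x\le|x|^3$,

$$\|x_++x_-\|_2^2\le\frac{Ck^2}\phi\sum_{q\ge1}\frac{|\xi_q|^2}{q^2}\sin^4\frac{qh}2\le\frac{C(kh)^3\sigma}{\phi^2}.$$

Hence $|I_{kl}|\le C\phi^{-2/3}\log\phi$.

By (3.2) and Cauchy–Schwarz, $\sum_{k\le\phi^2}|f_k|\le C\sqrt{\log\phi}$. By (3.1) and (3.2), $\|\sum_{k>\phi^2}f_ke^{ikt}\|_2\le C/\phi$. This proves (3.7).

**Step 4: conclusion.** We have $\sum_{l\le L}|\xi_l|\le C\log\phi$. So by (3.7), the terms $l\le L$ contribute at most $\varepsilon$ to (3.6). For the other terms, put

$$\Xi=\sqrt\phi\sum_{l>L}\xi_le^{il\omega},\qquad\sigma_1=\|\Xi\|_2^2,\qquad T_k=\Big|\frac1{2\pi}\int_0^{2\pi}fe^{-ik\omega}\,\overline\Xi\,d\omega\Big|.$$

Then $\sigma_0+\sigma_1\le\frac{\phi+1}L\sigma\le\sigma+\varepsilon$, and $T_k\le\sqrt{\sigma_1}Z+\varepsilon$ by (3.1). By (3.2) and Cauchy–Schwarz,

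$$X+\sqrt{\sigma_0}\,Y+\sqrt{\sigma_1}\,Z\le(\theta+\theta\sigma_0+\sigma_1)^{1/2}\le C\sqrt{\log\phi}.$$

Insert (3.6) into (3.5). The terms containing $N$ add up to at most $CN/\phi$ and are absorbed on the left. The remaining terms with $k=j$ and $k=j+1$ carry an extra factor $O(\phi^{-1/2})$. With (3.3) and $\mu_n\le1+3\gamma$, we obtain

$$\Big(\frac{\theta\gamma e^\sigma}\delta\Big)^{1/2}\le X+\sqrt{\sigma_0}\,Y+T_{j-1}+\varepsilon\le(\theta+\theta\sigma_0+\sigma_1)^{1/2}+\varepsilon.\tag{3.8}$$

The square of the right side is at most $\theta+\sigma+\varepsilon$. ∎

### 3.2. Trial spaces on flowers

Let $\kappa=\phi^{-1/4}$ and $0\le\tau\le(1-\kappa)(1-\theta)$. The flower $\Omega_\tau$ is the image of $\mathbb D$ under

$$g(\zeta)=\frac{R\zeta}{1-b\zeta^p},\qquad b=\frac{\sqrt\tau}p,$$

where $R$ is chosen so that the area is $\pi\phi$. These are classical quadrature domains [1]. On $\overline{\mathbb D}$,

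$$|g'/R-1|\le\sum_{i\ge1}(ip+1)b^i\le\sqrt\tau\,(1+C/\phi)<1.$$

So $g$ is univalent near $\overline{\mathbb D}$, and $|g'|\le2R$. The origin is a critical point of $\Psi$ by symmetry. Moreover $\phi-C\le R^2\le\phi$ and $\sigma=\tau+O(1/\phi)$.

**Proposition 3.2.** *If $j\ge2$, assume $\theta\ge\phi^{-1/2}$. Then $\Omega_\tau$ satisfies*

$$\delta\le(1+\varepsilon)\delta_0,\qquad\delta_0=\frac{\theta e^\tau}{\theta+\tau}\,\gamma.$$

*Proof.* Note that $\theta\gamma\le\delta_0\le e\gamma$. We construct a space $\mathcal L$ for Proposition 2.2.

**Step 1: enlarging the kernel.** Consider functions $H=\sum_{i>-j}H_i\zeta^i$ that are holomorphic in $\mathbb D\setminus\{0\}$ and smooth up to the circle. We set $H_i=0$ for $i\le-j$. Let $H_-$ be the principal part and $H_+=H-H_-$. Put

$$\chi_H=e^{-\Psi}\,\overline{(H_++\rho H_-)/g'},\qquad\|H\|_*^2=\sum_i\frac{|H_i|^2}{\phi+|i|}.$$

The $\chi_H$ with $H_-=0$ make up $\mathcal K$.

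Minkowski's inequality gives $\sqrt\Gamma\le R\sum_{i\ge1}b^i\sqrt{1-r^{2ip}}\le C\sqrt{1-r^2}$. Thus $\Psi\le(\phi+C)(1-r^2)$ by (2.5), and so $e^{-\Psi}\ge r^{2(\phi+C)}$. Together with Proposition 2.4(4), this yields

$$\|\chi_H\|^2\ge(1-C/\phi)\|H\|_*^2,\qquad\|a^*\chi_H\|^2\le e^{-\phi/2}\|\chi_H\|^2.\tag{3.9}$$

For $f$ holomorphic near $\overline{\mathbb D}$, define

$$M(f)=\sup_{H\ne0}\frac{|Q(f,\chi_H)|}{\|H\|_*},\qquad\tilde Q(f)=Q(f)+(1+\phi^{-1/2})M(f)^2.$$

Since $af=0$, (2.2) and (3.9) give

$$\begin{aligned}\|a^*(f+\chi_H)\|^2-\|f+\chi_H\|^2&=Q(f)+2\operatorname{Re}Q(f,\chi_H)+\|a^*\chi_H\|^2-\|\chi_H\|^2\\&\le\tilde Q(f)-\tfrac12\phi^{-1/2}\|\chi_H\|^2.\end{aligned}\tag{3.10}$$

**Step 2: computing $M$.** In the variable $\zeta$ we have $\partial\Psi=\partial P|g|^2-g'\bar g$. By symmetry, the holomorphic function $\partial P|g|^2$ is $O(\zeta^{p-1})$, and $g'=R+O(\zeta^p)$. On the circle, $\bar g=R\sum_{i\ge0}b^i\zeta^{-ip-1}$. Writing $[\,\cdot\,]_i$ for Laurent coefficients, we get

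$$Q(f,\chi_H)=\frac1R[f'H]_{-1}-R\sum_{i\ge0}b^i[fH]_{ip}.\tag{3.11}$$

In particular, $Q(\zeta^k,\chi_H)=\frac kRH_{-k}-R\sum_{i\ge0}b^iH_{ip-k}$. Therefore

$$M(\zeta^k)\le\phi+C\qquad(0\le k<j).\tag{3.12}$$

For $j\le k\le m$ we have $H_{-k}=0$, $|p-k|\le\phi-k+j$ and $\tau\le(1-\kappa)(\phi-k)$. Hence

$$M(\zeta^k)^2\le R^2\sum_{i\ge1}b^{2i}(\phi+|ip-k|)\le(1-\kappa+C/\phi)(\phi-k).$$

As $Q(\zeta^k)=k-\phi$, it follows that

$$\tilde Q(\zeta^k)\le-\tfrac\kappa2M(\zeta^k)^2\qquad(j\le k\le m).\tag{3.13}$$

For $0\le k<j$ and $H=\zeta^{-k}g'$, we have $\chi_H=\zeta^k$ on the circle and $\|H\|_*\le2$. Thus

$$|Q(f,\zeta^k)|\le2M(f)\qquad(0\le k<j).\tag{3.14}$$

Finally, consider the Blaschke product

$$u=\zeta^{j-1}\frac{\zeta^p-b}{1-b\zeta^p}.$$

It has degree $m+1$, so $Q(u)=\theta$. The function $uH$ is holomorphic in $\mathbb D$ and vanishes at the roots of $\zeta^p=b$. Averaging over these roots shows that the sum in (3.11) is zero. Hence $Q(u,\chi_H)=-(j-1)bH_{1-j}/R$, and by the assumption on $\theta$,

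$$M(u)\le C(j-1)/\phi\le C\theta\phi^{-1/2}.\tag{3.15}$$

**Step 3: the holomorphic trial functions.** Let $\mathcal U$ be the $(m+1)$-dimensional space spanned by

$$f_*=\sqrt\tau\,u-\frac\theta p\,\zeta^{j-1}\qquad\text{and}\qquad\zeta^k\quad(0\le k\le m,\ k\ne j-1).$$

We claim that

$$\tilde Q(f)\le(1+\varepsilon)\delta_0\|f\|^2\qquad(f\in\mathcal U).\tag{3.16}$$

Since $M$ is a dual Hilbert norm, both sides are Hermitian forms. They are invariant under rotation by $2\pi/p$, so the eigenspaces of this rotation can be treated separately. Proposition 2.4(2) and the orthogonality of monomials for radial weights give

$$\|f\|^2\ge(1-\varepsilon)e^{\phi-\tau}k!\,\phi^{-k}\,|[f]_k|^2\qquad(0\le k<j).\tag{3.17}$$

There are three kinds of eigenspaces.

*Multiples of $\zeta^k$ with $j\le k<p$.* Here $\tilde Q\le0$ by (3.13).

*Multiples of $f_*$.* By (3.12), (3.14), (3.15) and $Q(\zeta^{j-1})<0$,

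$$Q(f_*)\le\tau\theta+\varepsilon\theta^2,\qquad M(f_*)\le(1+\varepsilon)\theta.$$

So $\tilde Q(f_*)\le(1+\varepsilon)\theta(\theta+\tau)$. Since $[f_*]_{j-1}=-(\theta+\tau)/p$, (3.17) gives $\|f_*\|^2\ge(1-\varepsilon)e^{-\tau}(\theta+\tau)^2/\gamma$. These two bounds imply (3.16).

*Functions $f=\alpha\zeta^k+\beta\zeta^{k+p}$ with $0\le k\le j-2$.* Here $j\le k+p\le m$. Put $y=|\beta|M(\zeta^{k+p})$. By (3.12)–(3.14),

$$\tilde Q(f)\le-\tfrac\kappa2y^2+C\phi|\alpha|y+C\phi^2|\alpha|^2\le C\phi^{9/4}|\alpha|^2.$$

By (3.17), $\delta_0\|f\|^2\ge c\,\theta\phi^{j+1-k}|\alpha|^2\ge c\,\phi^{5/2}|\alpha|^2$. This completes the proof of (3.16).

**Step 4: conclusion.** Let $\mathcal L$ consist of all $f+\chi_H$ with $f\in\mathcal U$. We have

$$\|f\|^2\le(1+1/\phi)\|f+\chi_H\|^2+(1+\phi)\|\chi_H\|^2,$$

and $\delta_0$ is exponentially small. So (3.10) and (3.16) give $\|a^*h\|^2\le\big(1+(1+\varepsilon)\delta_0\big)\|h\|^2$ for all $h\in\mathcal L$.

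Suppose that $a^*(f+\chi_H)=0$. Where $\rho=1$, both $af$ and $a^*f$ vanish, so $f=aa^*f-a^*af=0$ there. Hence $f=0$. Then $\rho H_-$ is holomorphic, which forces $H_-=0$. Therefore $\dim a^*\mathcal L=(m+1)+(j-1)=n$, and Proposition 2.2 applies. ∎

## 4. Results

We return to domains of area one, so that $B=2\pi\phi$. The notation (2.1) remains in force. For $j=1$, that is for $n-1\le\phi<n$, we have $\theta=n-\phi$ and $p=n$.

### 4.1. The minimal eigenvalue

**Theorem 4.1.** *Fix $j\ge1$ and let $n=\lfloor\phi\rfloor+j$. If $j\ge2$, assume $\theta\ge\phi^{-1/2}$. Then, as $\phi\to\infty$ and uniformly in $\theta$,*

$$\lambda_n^{\rm sc}(B)=3B+2B\,\theta e^{1-\theta}\,\frac{\phi^{j+1}e^{-\phi}}{(j-1)!}\,\big(1+O(\phi^{-1/7})\big).$$

*The same expansion holds for the $n$-th eigenvalue of the flower $\Omega_\tau$ with $p$ petals and $\tau=(1-\theta)(1-\phi^{-1/4})$, scaled to area one.*

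*Proof.* For this $\tau$ we have $\theta+\tau=1+O(\phi^{-1/4})$, so Proposition 3.2 gives the upper bound.

For the lower bound, first let $\Omega$ be analytic, and place the origin at a maximum point of $\Psi$. We may assume $\delta\le3\theta\gamma$, since otherwise there is nothing to prove. Then (2.4) gives $e^\sigma\le12\phi^{j+2}$, so Proposition 3.1 applies. As $x\le e^{x-1}$,

$$\delta\ge\frac{\theta e^\sigma}{\theta+\sigma+\varepsilon}\,\gamma\ge\theta e^{1-\theta-\varepsilon}\gamma.$$

Now let $\Omega\in\mathcal S$ be arbitrary, with Riemann map $G$. For $q<1$ put $G_q=c_qG(q\,\cdot)$, where $c_q>0$ makes the area of the image equal to one. The domains $G_q(\mathbb D)$ are analytic. As $q\uparrow1$, they eventually contain any given compact subset of $\Omega$. Using the min-max principle with trial functions in $C_0^\infty(\Omega)$, we have

$$\limsup_{q\uparrow1}\lambda_n(G_q(\mathbb D),B)\le\lambda_n(\Omega,B),\qquad G_q'\to G'\ \text{ in }L^2(\mathbb D).\tag{4.1}$$

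Hence the lower bound passes to $\Omega$. ∎

**Corollary 4.2.** *Under the assumptions of Theorem 4.1,*

$$\frac{\lambda_n^{\rm sc}(B)-3B}{\lambda_n(D,B)-3B}=\theta e^{1-\theta}+O(\phi^{-1/7}).$$

*In particular, for each $\eta\in(0,1)$ and all sufficiently large $n$, the disk fails to minimize $\lambda_n$ at every flux in $[n-1+\eta,n)$.*

*Proof.* For the disk, Proposition 3.2 with $\tau=0$ and Proposition 3.1 with $\sigma=0$ give $(1-\varepsilon)\theta\le\theta\gamma/\delta\le\theta+\varepsilon$. Combine this with Theorem 4.1, and note that $\theta e^{1-\theta}$ increases strictly to $1$ on $(0,1]$. ∎

For fixed $\theta$, this proof gives $\delta\sim\gamma$ on the disk. That agrees with the asymptotics obtained from Kummer functions in [6, Theorem 2.1].

### 4.2. The shape of almost minimizers

**Theorem 4.3.** *Fix $j\ge1$. Take a sequence of fluxes $\phi\to\infty$ as in Theorem 4.1, and domains $\Omega\in\mathcal S$ depending on $\phi$, such that*

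$$\lambda_n(\Omega,B)-3B\le(1+o(1))\big(\lambda_n^{\rm sc}(B)-3B\big).$$

*Then there are conformal maps $g$ of $\mathbb D$ onto $\Omega$ and circle diffeomorphisms $s$ with $\|s'-1\|_1\to0$ such that*

$$\int_{\mathbb D}\Big|\sqrt\pi\,g'(re^{i\omega})-1-\sqrt{1-\theta}\;r^pe^{ips(\omega)}\Big|^2d\nu=o(1/n).\tag{4.2}$$

The last term in the integrand has squared norm $(1-\theta)/(p+1)$. So when $\theta$ stays away from $1$, (4.2) identifies the leading deviation from the disk.

*Proof.* By (4.1) we may replace $\Omega$ by an analytic domain $G_q(\mathbb D)$ that still satisfies the hypothesis and has $\|G_q'-G'\|_{L^2}\le1/n$. This distance does not change when both maps are composed with an automorphism of $\mathbb D$. So it suffices to treat analytic domains.

We scale to area $\pi\phi$, place the origin at a maximum of $\Psi$, and use the notation of Section 3.1. Since $\delta\le(1+o(1))\theta e^{1-\theta}\gamma$, the hypotheses of Proposition 3.1 hold as in the proof of Theorem 4.1. Then (3.8) gives

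$$(1-o(1))\,e^{(\theta+\sigma-1)/2}\le X+\sqrt{\sigma_0}\,Y+T_{j-1}+o(1)\le(\theta+\sigma_0+\sigma_1)^{1/2}+o(1).$$

We know that $\sigma_0+\sigma_1\le\sigma+o(1)$, and $xe^{1-x}$ is close to $1$ only for $x$ close to $1$. Therefore

$$\theta+\sigma\to1,\qquad\sigma-\sigma_0-\sigma_1\to0,\qquad X+\sqrt{\sigma_0}\,Y+T_{j-1}\to1.\tag{4.3}$$

**Frequencies.** We have

$$\sigma-\sigma_0-\sigma_1=\sum_{l\le L}(l-1)|\xi_l|^2+\sum_{l>L}(l-1-\phi)|\xi_l|^2.$$

For $l>L$ we have $l-1-\phi\ge|l-p|-C\phi^{5/6}$, and $\sum_{l>L}|\xi_l|^2\le C/\phi$. Moreover $\xi_1\to0$ by Proposition 2.4(2). Hence

$$\sum_{l\le L}(l+1)|\xi_l|^2+\sum_{l>L}|l-p|\,|\xi_l|^2\to0.\tag{4.4}$$

In particular $\sigma_0\to0$ and $\sigma_1=1-\theta+o(1)$.

**Amplitude.** By (3.2), the vector $(X/\sqrt\theta,Z)$ has length at most one. Its scalar product with the unit vector $(\sqrt\theta,\sqrt{1-\theta})$ is at least $X+T_{j-1}-o(1)$, which tends to $1$ by (4.3). So the difference of the two vectors tends to zero. Using (3.2) and (4.3) once more,

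$$\sum_{k>m+1}|f_k|^2\to0,\qquad|f_{m+1}|^2=1-\theta+o(1),\qquad T_{j-1}=1-\theta+o(1).$$

By (3.1), $\|f-f_{m+1}e^{i(m+1)t}\|_2\to0$. The functions $fe^{-i(j-1)\omega}$ and $\Xi$ thus have squared norms $1-\theta+o(1)$, and their scalar product has modulus $1-\theta+o(1)$. Hence, for a suitable real constant $s_0$,

$$\big\|\Xi-\sqrt{1-\theta}\,e^{ips}\big\|_2\to0,\qquad s=s_0+\frac{(m+1)t-(j-1)\omega}p.\tag{4.5}$$

The derivative $s'$ has mean one and is at least $1-\varepsilon$. So $s$ is a circle diffeomorphism and $\|s'-1\|_1\to0$.

Finally, Parseval's identity and (4.4) give

$$\int_{\mathbb D}\Big|g'-R-\frac{p+1}{\sqrt\phi}\,r^p\,\Xi(\omega)\Big|^2d\nu=\sum_{l\le L}(l+1)|\xi_l|^2+\sum_{l>L}\frac{(l-p)^2}{l+p+2}|\xi_l|^2\to0.$$

Insert (4.5) and $R=\sqrt\phi+o(1)$. Dividing $g$ by $\sqrt{\pi\phi}$ restores area one and yields (4.2). ∎

**Comparison with the numerical minimizers.** Put $\zeta=e^{i\omega_0+w/p}$ with $\operatorname{Re}w<0$. Up to a shift of $w$ along the imaginary axis, the profile in (4.2) is then the derivative of

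$$w\mapsto w+\sqrt{1-\theta}\,e^w.$$

This map sends the imaginary axis to a trochoid. It is a straight line for $\theta=1$ and a cycloid with inward cusps for $\theta=0$. As $\phi$ runs from $n-1$ to $n$, we thus recover the sequence of disk, flower and cusps seen in [4]. There the disk appears for $n=5,6,7$ near $B=22,30,37$. These values correspond to $n-\phi\approx1.50,\ 1.23,\ 1.11$, in line with the limiting value $1$.

For $n=3$, it is suggested in [4] that the optimal domains fall apart into three disks at the threshold. Our results do not cover $n=3$. For large $n$, however, Theorem 4.3 excludes the analogous behaviour in $\mathcal S$: almost minimizers contain a disk of area $1-o(1)$, no matter how close the flux is to $n$.

We have not shown that exact minimizers exist in $\mathcal S$, that they have exact rotational symmetry, or that the disk is an exact minimizer at $\phi=n-1$.
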